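\documentclass[letterpaper,10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\def\Tr{\mathrm{Tr}} \def\Re{\mathrm{Re}} \def\Im{\mathrm{Im}}
\def\re{\mathrm{e}} \def\rd{\mathrm{d}} \def\rT{\mathrm{T}}
\def\cA{\mathcal{A}} \def\cD{\mathcal{D}} \def\cE{\mathcal{E}}
\def\cF{\mathcal{F}} \def\cH{\mathcal{H}} \def\cK{\mathcal{K}}
\def\cZ{\mathcal{Z}} \def\bA{\mathbf{A}} \def\bF{\mathbf{F}}
\def\wt{\widetilde} \def\ox{\otimes}

\title{\LARGE\bf Directly Coupled Quantum Observers of Unrestricted Order:
An Exact Convex Transport Formulation for Non-Gaussian Oscillators
and Finite-Level Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A directly coupled coherent observer has to trade its estimation error against
the force it exerts on the quantum plant. We determine this trade-off for
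discounted mean square criteria when the dimension, dynamics, initial state and
output of the observer are all free. The plant is either a finite-level system,
or a harmonic oscillator with a positive semi-definite energy matrix in any
state with finite second moments. The least cost equals the attained minimum of
a convex problem, in which the back-action is a noncommutative Benamou--Brenier
action and the error is a quantum Fisher information. Finite-level observers
with time-independent Hamiltonians approach this minimum. For finite-level
plants, a semidefinite program of polynomial size approximates it to any
accuracy. For plants without free dynamics, a static convex problem gives the
best error reduction within a factor of four, and decides exactly whether
coupling is worthwhile. When the coupling variables are the estimated ones, we
obtain an entropic relation between error and back-action with a sharp
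constant. Finally, for nondemolition measurement of an unbiased qubit below the
critical penalty, the best time-independent $N$-level observers miss the optimum
by an amount of exact order $(\ln N/N)^2$.
\end{abstract}

\section{INTRODUCTION}

In coherent quantum control and filtering, the device attached to a quantum
plant is itself a quantum system, and no measurements are made. The device must
have Hamiltonian dynamics. This requirement turns even linear quadratic design
into a nonconvex problem for the coefficients of the device \cite{NJP}. The
simplest interconnection is a direct energy coupling, as in the observers of
Petersen \cite{P}. Here, the interaction which informs the observer also
disturbs the plant.

Vladimirov and Petersen \cite{VP} expressed this conflict as a coherent quantum
filtering (CQF) problem. Its cost is the discounted mean square of the
estimation error plus a multiple of the discounted mean square of the
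back-action force. For a quantum harmonic oscillator (QHO) and a linear observer
of given order, they derived first-order necessary conditions of optimality. The
extended version \cite{VP2} adds small-gain bounds and a homotopy method for a
subclass of linear observers. In a related field-coupled problem, linear
observers are known to be locally sufficient with respect to Weyl variations
\cite{V}. These results do not identify the best performance that quantum
mechanics allows. Also, the covariance equations of \cite{VP,VP2} cease to be
closed if the observer is nonlinear or the plant has finitely many levels.

The present paper finds the least value of this cost over all directly coupled
observers. The plant may be the QHO of \cite{VP}, in any state with finite
second moments, or any finite-level system. We eliminate the observer and
describe its effect by the joint state of the plant and a purifying reference.
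This state obeys a linear continuity equation, and both parts of the cost become
convex functionals. The main result, Theorem~\ref{th:main}, says that nothing is
lost: the convex problem has a minimizer, and each of its feasible points can be
approached by finite-level observers with time-independent Hamiltonians. We
optimize over the order, initial state and output of the observer, which are
fixed in \cite{VP}. Our value is therefore a lower bound for the fixed-order
linear problem, and we do not solve the matrix equations of that problem.

Several ingredients come from other fields. Describing a quantum algorithm by
reduced states under semidefinite constraints is the method of Barnum, Saks and
Szegedy \cite{BSS}. The closest precedent for our construction is the work of
Belovs and Yolcu \cite{BY,Y}, who turn feasible points of the adversary bound
into query algorithms by adding a small catalyst. We borrow this device. The
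least estimation error in a given state is known \cite{Per,EMD}, and so is the
removal of time dependence by a clock (see \cite{WSO}). The action that we obtain
is the harmonic mean member of a known family of noncommutative versions
\cite{CM,CGT,W} of the Benamou--Brenier action \cite{BB}. Adding a Fisher
information to such an action is familiar from entropic regularization
\cite{BL,W}. Our contribution is the identification of a problem of this type
with the CQF problem, and its consequences. The main difficulty is that the cost
is quadratic in a force with no a priori bound, so that it is not stable under
removal of a small catalyst. A dissipation inequality (Lemma~\ref{lem:damp})
overcomes this with constants independent of the dimension.

Section~\ref{sec:set} describes the systems and the cost.
Section~\ref{sec:fun} introduces the convex functionals, and
Section~\ref{sec:real} corrects approximate solutions of the continuity
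equation. Section~\ref{sec:main} proves the main theorem.
Sections~\ref{sec:sdp}--\ref{sec:ent} derive the semidefinite program, the
static problem and the entropic relation. Section~\ref{sec:two} finds the rate
of convergence in the observer dimension for a qubit. Section~\ref{sec:conc}
summarizes the results and their limits.

\section{DIRECTLY COUPLED QUANTUM PLANT AND GENERAL OBSERVER}\label{sec:set}

The plant has a Hilbert space $\cH_1$, a Hamiltonian $H_1$ and an initial
density operator $\varpi$. It has self-adjoint coupling variables
$X_1,\dots,X_n$ and self-adjoint variables $Z_1,\dots,Z_{n'}$ to be estimated.
Throughout, it is of one of two types.
\begin{itemize}
\item[(Q)] A QHO in the Schr\"odinger representation, with
$[X,X^\rT]=2i\Theta$, $\det\Theta\ne0$, $H_1=\frac12X^\rT KX$,
$K\succcurlyeq0$, and $Z=S_1X$ for a real matrix $S_1$. The state is arbitrary
subject to $\Tr(\varpi X^\rT X)<\infty$.
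\item[(F)] A system with $\dim\cH_1=d<\infty$, arbitrary Hermitian $H_1$, $X_j$,
$Z_k$, and an arbitrary state.
\end{itemize}
Let $\psi_0\in\cK:=\cH_0\ox\cH_1$ purify $\varpi$, where the reference space
$\cH_0$ is a copy of $\cH_1$, and put $\rho_0:=\psi_0\psi_0^\dagger$. The
observer has no access to the reference. We write $\|\cdot\|$, $\|\cdot\|_1$,
$\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms, and
$\langle\Phi,\Psi\rangle:=\Tr(\Phi^\dagger\Psi)$. We will use the
Powers--St{\o}rmer inequality
$\|\sqrt\rho-\sqrt\sigma\|_2^2\le\|\rho-\sigma\|_1$ for
$\rho,\sigma\succcurlyeq0$ \cite{PS}.

In case (Q), let $\Lambda^2$ be the identity plus the number operator of a fixed
set of canonical coordinates, and let $E_N$ be the spectral projection onto
$\{\Lambda^2\le N\}$. Let $P_N$ be the tensor product of $E_N$ with the
projection onto the first $N$ vectors of a basis of $\cH_0$. In case (F), put
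$\Lambda=E_N=P_N=I$. Define $X_j(t):=\re^{itH_1}X_j\re^{-itH_1}$, define
$Z_k(t)$ and $\Lambda_t$ in the same way, and put $Y_j(t):=i[X_j(t),\Lambda^2]$.

In case (Q), the operators $X_j(t)$, $Y_j(t)$, $Z_k(t)$ are linear in $X$. Their
coefficients grow at most polynomially, since $\Theta K$ has an imaginary
spectrum. Thus, in both cases,
\begin{equation}\label{band}
X_j(t)P_N=P_{N+1}X_j(t)P_N,\qquad
\|W\Lambda^{-1}\|\le c(t)\quad\text{for }W=X_j(t),Y_j(t),Z_k(t),\Lambda_t.
\end{equation}
Here and below, $c$ is a positive even polynomial which depends only on the
plant and may be enlarged from line to line.

An observer has a separable Hilbert space $\cH_2$, a unit initial vector $\phi$,
a Hamiltonian $H_2$, and self-adjoint forces $\eta_j$ and estimates $\zeta_k$ on
$\cH_2$. These operators may be unbounded, noncommuting and time-dependent.
Mixed initial states are covered by including a purification in $\cH_2$. The
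total Hamiltonian is
$$H=H_1+H_2+\sum_{j=1}^nX_j\eta_j.$$
A \emph{closed finite-level observer} is one with $\dim\cH_2<\infty$ and constant
$H_2$, $\eta_j$, $\zeta_k$.

We regard a vector $\Psi\in\cK\ox\cH_2$ as a Hilbert--Schmidt matrix. Operators
on $\cK$ act on the left. Operators on $\cH_2$ act on the right by their
transposes, and we suppress the transposition. The reduced state on $\cK$ is
then $\Psi\Psi^\dagger$. In the interaction picture of $H_1+H_2$,
\begin{equation}\label{schr}
\dot\Psi_t=-i\sum_jX_j(t)\Psi_t\eta_j(t),
\end{equation}
with $\Psi_0=\psi_0\ox\phi$. Hence, $\rho:=\Psi\Psi^\dagger$ and
$m_j:=\Psi\eta_j\Psi^\dagger$ satisfy the continuity equation
\begin{equation}\label{cont}
\rho_t=\rho_0+\int_0^t\cD_sm(s)\rd s,\qquad
\cD_tm:=-i\sum_j[X_j(t),m_j],
\end{equation}
where $m_jX_j$ means $(X_jm_j)^\dagger$.

We call an observer \emph{admissible} if $\Lambda\Psi$, $\Psi\eta_j$ and
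$\Psi\zeta_k$ are locally square integrable in time and (\ref{cont}) holds. This
includes the independently prepared linear observers of \cite{VP}, for which
$\eta=L\xi$ and $\zeta=S_2\xi$. Indeed, for them (\ref{cont}) holds on Schwartz
initial vectors, and it extends by density to vectors with finite second
moments. Observers with bounded operators are covered by the next lemma, whose
damping term is needed later.

\begin{lem}\label{lem:well}
Let $\eta_j(t)$ and $G(t)\succcurlyeq0$ be strongly measurable bounded
self-adjoint operators on $\cH_2$ with locally integrable norms. If
$\|\Lambda\Psi_0\|_2<\infty$, then
$\dot\Psi=-i\sum_jX_j\Psi\eta_j-\Psi G$ has a unique solution with locally
bounded $\|\Lambda\Psi_t\|_2$. The norm $\|\Psi_t\|_2$ does not increase, and it
is constant if $G=0$.
\end{lem}
\begin{IEEEproof}
Every such solution satisfies
$\frac{\rd}{\rd t}\|\Psi\|_2^2=-2\langle\Psi,\Psi G\rangle$. This gives the last
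assertion and uniqueness. If $\Psi_0=E_N\Psi_0$, the $k$th term of the Dyson
series lies in the range of $E_{N+k}$. Its norm is
$O(C^k\sqrt{(N+k)!}/k!)$ on any bounded interval. The series therefore converges
after multiplication by any power of $\Lambda$. Differentiation of
$\|\Lambda\Psi\|_2^2$ gives
$$\|\Lambda\Psi_t\|_2\le\|\Lambda\Psi_0\|_2
+\|\Psi_0\|_2\int_0^tc(s)\sum_j\|\eta_j(s)\|\rd s.$$
This estimate extends the solution to all $\Psi_0$ by linearity and density.
\end{IEEEproof}

Fix a horizon $\tau>0$ and a penalty $\lambda>0$, and put
$w(t):=\tau^{-1}\re^{-t/\tau}$. Integrals without limits are over $t\ge0$. The
discounted mean square error and back-action are
$$\epsilon^2:=\int w\sum_k\|Z_k(t)\Psi-\Psi\zeta_k\|_2^2\,\rd t,\qquad
\beta^2:=\int w\sum_j\|\Psi\eta_j\|_2^2\,\rd t.$$
The CQF problem is to find
\begin{equation}\label{cqf}
\cZ_*:=\inf(\epsilon^2+\lambda\beta^2)
\end{equation}
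over all admissible observers. The weighting matrix $\Pi\succ0$ of \cite{VP} is
absorbed by replacing $X,\eta$ with $\Pi^{-1/2}X,\Pi^{1/2}\eta$.

\section{TRANSPORT ACTION AND FISHER INFORMATION}\label{sec:fun}

Let $\rho\succcurlyeq0$ be an operator on $\cK$ with
$\|\Lambda\sqrt\rho\|_2<\infty$ and eigenvalues $p_a$. Let $m=(m_j)$ consist of
self-adjoint trace class operators. In an eigenbasis of $\rho$, define
\begin{equation}\label{AF}
\cA(\rho,m):=\sum_{j,a,b}\frac{p_a+p_b}{2p_ap_b}|(m_j)_{ab}|^2,\qquad
\cF_t(\rho):=\sum_{k,a,b}\frac{(p_a-p_b)^2}{2(p_a+p_b)}|Z_k(t)_{ab}|^2.
\end{equation}
Terms with zero denominators are omitted, and $\cA:=\infty$ unless all $m_j$
vanish on $\ker\rho$. The quantity $4\cF_t$ is the sum of the quantum Fisher
informations of $\rho$ for the generators $Z_k(t)$. If $\cA$ is finite, it
equals $\sum_j\|g_j\|_2^2$, where $g_j:=\rho^{-1/2}m_j$ is the unique least norm
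solution of $\sqrt\rho\,g_j=m_j$. In particular,
\begin{equation}\label{m1}
\|\Lambda m_j\|_1\le\|\Lambda\sqrt\rho\|_2\|g_j\|_2.
\end{equation}
The following formulas are essentially known; see \cite{Per,EMD} for
(\ref{Finf}).

\begin{lem}\label{lem:var}
For any $\Psi$ with $\Psi\Psi^\dagger=\rho$,
\begin{align}
\cA(\rho,m)&=\sup_V\sum_j\big(2\Re\Tr(V_jm_j)-\Tr(V_j\rho V_j^\dagger)\big),
\label{Asup}\\
\cF_t(\rho)&=\sup_B\sum_k\big(2\Im\Tr(\rho Z_k(t)B_k)-\Tr(\rho B_k^2)\big)
\label{Fsup}\\
&=\inf_\zeta\sum_k\|Z_k(t)\Psi-\Psi\zeta_k\|_2^2.\label{Finf}
\end{align}
Here, the $V_j$ are bounded, and the $B_k$ are self-adjoint with
$B_k=P_NB_kP_N$ for some $N$. The $\zeta_k$ are self-adjoint, and the infimum is
the same whether or not they are required to be bounded. Moreover,
$\cA(\rho,\Psi\eta\Psi^\dagger)\le\sum_j\|\Psi\eta_j\|_2^2$.
\end{lem}
\begin{IEEEproof}
Formula (\ref{Asup}) follows by completing the square in each entry. For
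$m_j=\Psi\eta_j\Psi^\dagger$, its summand is
$2\Re\langle\Psi\eta_j,V_j\Psi\rangle-\|V_j\Psi\|_2^2\le\|\Psi\eta_j\|_2^2$.

Dropping $k$ and $t$, write the summand of (\ref{Fsup}) as
$$2\Im\langle Z\Psi,B\Psi\rangle-\|B\Psi\|_2^2
=-\sum_{a,b}\Big(i(p_a-p_b)Z_{ab}B_{ba}+\frac{p_a+p_b}2|B_{ab}|^2\Big).$$
This makes sense for every bounded self-adjoint $B$ and is continuous along
$P_NBP_N\to B$. Maximizing over finitely many entries at a time gives
(\ref{Fsup}). Since $\langle\Psi\zeta,B\Psi\rangle$ is real, the left-hand side
is at most $\|Z\Psi-\Psi\zeta\|_2^2$. Conversely, take Schmidt bases of $\Psi$
and let $\zeta$ be supported on the span of the Schmidt vectors. Then
$\|Z\Psi-\Psi\zeta\|_2^2=\sum_{a,b}|Z_{ab}\sqrt{p_b}-\sqrt{p_a}\zeta_{ab}|^2$.
Finite sections of the matrix
\begin{equation}\label{zopt}
\zeta_{ab}=\frac{2\sqrt{p_ap_b}}{p_a+p_b}Z_{ab}
\end{equation}
make this sum approach the one in (\ref{AF}).
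\end{IEEEproof}

Both functionals are therefore convex and lower semicontinuous. By
(\ref{Asup}), $\cA$ does not increase when $\rho$ increases, or when $\rho$ and
$m$ are compressed by the same projection. The multiplier in (\ref{zopt}) is a
positive semi-definite matrix with unit diagonal. Hence, in case (F), the
optimal $\zeta_k$ has norm at most $\|Z_k\|$, and (\ref{Finf}) with
$\Psi=\sqrt\rho$ gives
\begin{equation}\label{hold}
\big|\sqrt{\cF_t(\rho)}-\sqrt{\cF_t(\sigma)}\big|^2
\le4\|\rho-\sigma\|_1\sum_k\|Z_k\|^2.
\end{equation}

A \emph{path} is a solution $(\rho,m)$ of (\ref{cont}), with density operators
$\rho_t$ and measurable self-adjoint $m_j(t)$, for which
$\cE_t:=\|\Lambda\sqrt{\rho_t}\|_2^2$ is locally integrable and the first of the
integrals
$$\bA(\rho,m):=\int w\,\cA(\rho_t,m(t))\rd t,\qquad
\bF(\rho):=\int w\,\cF_t(\rho_t)\rd t$$
is finite. This definition does not involve an observer, and the paths form a
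convex set. A path is \emph{stopped at $T$} if $m(t)=0$ for $t>T$.

\begin{lem}\label{lem:en}
Along any path, the reduced state on $\cH_0$ is constant, and for $t,u\ge0$,
\begin{align}
\cE_t&=\cE_0+\int_0^t\sum_j\Tr(Y_j(s)m_j(s))\rd s,\label{en}\\
\|\Lambda_t\sqrt{\rho_u}\|_2&\le c(t)+\int_0^uc(t-s)\sqrt{\cA(\rho_s,m(s))}\,\rd s.
\label{enb}
\end{align}
Moreover, $t\mapsto\sup_{u\le t}\|\Lambda_t\sqrt{\rho_u}\|_2$ is bounded by a
function in $L^2(w\,\rd t)$.
\end{lem}
\begin{IEEEproof}
For a bounded self-adjoint $B$ on $\cH_0$, the number
$\Tr(BX_jm_j)=\lim_N\Tr(BE_NX_jE_Nm_j)$ is real. Thus $\Tr(B\cD_tm)=0$.

The remaining assertions are trivial in case (F). In case (Q), test
(\ref{cont}) against $\min(\Lambda^2,N)=N-(N-\Lambda^2)_+$ and use
$i[X_j,\min(\Lambda^2,N)]=E_NY_jE_N$. Letting $N\to\infty$, with domination
from (\ref{band}) and (\ref{m1}), gives (\ref{en}). Consequently,
$|\frac{\rd}{\rd s}\sqrt{\cE_s}|\le c(s)\sqrt\cA$. The same argument with
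$\Lambda_t$ in place of $\Lambda$ replaces $c(s)$ by $c(t-s)$ and proves
(\ref{enb}). The last assertion follows from Young's convolution inequality,
because $c\sqrt w$ is integrable.
\end{IEEEproof}

\begin{lem}\label{lem:conv}
(a) Let $(\rho^\nu,m^\nu)$ and $(\rho,m)$ be paths stopped at the same $T$.
Suppose that $\|\rho_t^\nu-\rho_t\|_1\to0$ for every $t$, that
$\int w\|m_j^\nu-m_j\|_1\rd t\to0$, and that
$\limsup\bA(\rho^\nu,m^\nu)\le\bA(\rho,m)$. Then
$\limsup\bF(\rho^\nu)\le\bF(\rho)$.

(b) Consider observers with the same $\cH_2$ and $\phi$, for which
$\eta_j^\nu(t)\to\eta_j(t)$ and $\zeta_k^\nu(t)\to\zeta_k(t)$ strongly for
almost all $t$. Suppose their norms are dominated by a locally square integrable
function which is bounded for large $t$. Then $\Psi_t^\nu\to\Psi_t$,
$\epsilon_\nu\to\epsilon$ and $\beta_\nu\to\beta$.
\end{lem}
\begin{IEEEproof}
(a) We have $\sqrt{\rho_t^\nu}\to\sqrt{\rho_t}$ in the Hilbert--Schmidt norm.
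The least norm solutions $g^\nu$ are bounded in $L^2(w\,\rd t)$. Any weak limit
point $g'$ satisfies $\sqrt\rho\,g'=m$ and has norm at most that of $g$. Hence
$g'=g$, and $g^\nu\to g$ strongly. By (\ref{enb}), the operators
$\Lambda\sqrt{\rho_t^\nu}$ are bounded in the Hilbert--Schmidt norm, locally
uniformly in $t$. They therefore converge weakly to $\Lambda\sqrt{\rho_t}$.

Substituting $m_j^\nu=\sqrt{\rho^\nu}g_j^\nu$ into (\ref{en}) now gives
$\cE_t^\nu\to\cE_t$. Thus $\Lambda\sqrt{\rho_t^\nu}$ converges strongly. Formula
(\ref{Finf}), with $\Psi=\sqrt{\rho_t^\nu}$ and fixed bounded $\zeta$, gives
$\limsup\cF_t(\rho_t^\nu)\le\cF_t(\rho_t)$. These functions have a common
polynomial bound, so the reverse Fatou lemma applies.

(b) Duhamel's formula and dominated convergence give
$$\|\Psi_t^\nu-\Psi_t\|_2\le
\int_0^t\sum_j\|X_j\Psi(\eta_j^\nu-\eta_j)\|_2\rd s\to0.$$
Hence $\Psi^\nu\eta_j^\nu$ and $\Psi^\nu\zeta_k^\nu$ converge in
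$L^2(w\,\rd t)$. Since $\Tr(Y_jm_j)=\langle\Psi\eta_j,Y_j\Psi\rangle$, the
argument of (a) shows that $\Lambda\Psi_t^\nu\to\Lambda\Psi_t$ strongly. A
common polynomial bound again follows from (\ref{enb}).
\end{IEEEproof}

\section{CORRECTION OF APPROXIMATE PATHS}\label{sec:real}

In this section, $(\wt\rho,\wt m)$ is defined on $[0,T]$ and consists of
self-adjoint operators supported in the range of some $P_N$. We assume that
$\wt\rho\succcurlyeq0$ is absolutely continuous, that $\Tr\wt\rho\le1$, and that
for some $0<\delta\le1$,
\begin{equation}\label{def}
R:=\int_0^Tw\,\cA(\wt\rho,\wt m)\rd t<\infty,\qquad
\|\wt\rho_0-\rho_0\|_1+\int_0^T\|\cD_t\wt m-\dot{\wt\rho}\|_1\rd t\le\delta^2.
\end{equation}
The first lemma realizes such a pair exactly, but from a slightly wrong initial
vector.

\begin{lem}\label{lem:lift}
There are a finite-dimensional $\cH_2$, a unit vector $\phi$, square integrable
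Hermitian matrices $\eta_j(t)$, and a solution $\wt\Psi$ of (\ref{schr}) on
$[0,T]$, such that
$$\|\wt\Psi_0-\psi_0\ox\phi\|_2\le3\delta,\quad
\|\wt\Psi\wt\Psi^\dagger-\wt\rho\|_1\le3\delta^2,\quad
\wt\Psi\eta_j\wt\Psi^\dagger=\wt m_j,\quad
\sum_j\|\wt\Psi\eta_j\|_2^2\le\cA(\wt\rho,\wt m).$$
If $\pm\wt m_j(t)\preccurlyeq b(t)\wt\rho_t$ with $b\ge0$, then
$\|\eta_j(t)\|\le b(t)$.
\end{lem}
\begin{IEEEproof}
By (\ref{band}), the residual $r:=\cD_t\wt m-\dot{\wt\rho}$ is supported in the
range of $P:=P_{N+1}$. Take $\cH_2$ to be a copy of this range, and define on it
$$\sigma_t:=\wt\rho_t+\int_0^tr\,\rd s+\int_0^T|r|\rd s+\frac{\delta^2}{\Tr P}P.$$
The last two terms are the catalyst. We have $\sigma_t\succ\wt\rho_t$,
$\dot\sigma=\cD_t\wt m$, $\|\sigma_t-\wt\rho_t\|_1\le3\delta^2$ and
$\|\sigma_0-\rho_0\|_1\le2\delta^2$.

Put $M:=-i\sum_jX_j\wt m_j\sigma^{-1}$ and solve $\dot{\wt\Psi}=M\wt\Psi$ with
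$\wt\Psi_0=\sqrt{\sigma_0}$. Both $\sigma$ and $\wt\Psi\wt\Psi^\dagger$ solve
$\dot\sigma=M\sigma+\sigma M^\dagger$, so they coincide. Define
$\eta_j:=\wt\Psi^{-1}\wt m_j(\wt\Psi^\dagger)^{-1}$. Then
$\wt\Psi\eta_j=\wt m_j\sigma^{-1}\wt\Psi$, so that (\ref{schr}) holds and
$$\sum_j\|\wt\Psi\eta_j\|_2^2=\cA(\sigma,\wt m)\le\cA(\wt\rho,\wt m).$$
Also, $\pm\wt m_j\preccurlyeq b\sigma$ is equivalent to $\|\eta_j\|\le b$.

Finally, $\|\sqrt{\sigma_0}-\rho_0\|_2\le\sqrt2\delta$. Hence both
$\sqrt{\sigma_0}-\rho_0P$ and $\rho_0(I-P)$ have norm at most $\sqrt2\delta$.
Thus $\rho_0P=\psi_0(P\psi_0)^\dagger$ is within $\sqrt2\delta$ of a unit
product vector $\psi_0\ox\phi$.
\end{IEEEproof}

The norms of the $\eta_j$ may grow arbitrarily fast as $\delta\to0$. Starting
the same observer from $\psi_0\ox\phi$ could therefore produce a large
back-action. The next lemma removes this obstacle. Call a stopped path
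\emph{tame} if $\pm m_j(t)\preccurlyeq b(t)\rho_t$ for all $j$ and some square
integrable $b\ge0$.

\begin{lem}\label{lem:damp}
There is a tame path $(\rho',m')$, stopped at $T$, such that
$$\bA(\rho',m')\le R+9\delta,\qquad
\sup_{t\le T}\|\rho'_t-\wt\rho_t\|_1+\max_j\int_0^Tw\|m_j'-\wt m_j\|_1\rd t
\le C(1+R)\sqrt\delta,$$
where $C$ is an absolute constant.
\end{lem}
\begin{IEEEproof}
Take $\eta$, $\phi$, $\wt\Psi$ from Lemma~\ref{lem:lift}, with $\eta=0$ after
$T$. Let $\chi$ be the solution from Lemma~\ref{lem:well} with
$$G:=\delta w\sum_j\eta_j^2,\qquad \chi_0:=\psi_0\ox\phi.$$
On $[0,T]$, the difference $\Delta:=\chi-\wt\Psi$ satisfies
$\dot\Delta=-i\sum_jX_j\Delta\eta_j-\chi G$. Since
$2\Re\langle x-y,x\rangle\ge\|x\|_2^2-\|y\|_2^2$, we obtain
$$\frac{\rd}{\rd t}\|\Delta\|_2^2
=-2\delta w\sum_j\Re\langle\Delta\eta_j,\chi\eta_j\rangle
\le\delta w\sum_j\big(\|\wt\Psi\eta_j\|_2^2-\|\chi\eta_j\|_2^2\big).$$
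Integration gives an estimate which does not involve $\|\eta_j\|$:
\begin{equation}\label{diss}
\|\Delta_t\|_2^2+\delta\int_0^tw\sum_j\|\chi\eta_j\|_2^2\rd s
\le\delta(R+9\delta).
\end{equation}
Now restore the mass lost through damping, and leave it at rest:
$$\rho_t':=\chi_t\chi_t^\dagger+2\int_0^t\chi G\chi^\dagger\rd s,\qquad
m_j':=\chi\eta_j\chi^\dagger.$$
This pair satisfies (\ref{cont}) with the correct initial state. It has unit
trace and locally bounded $\cE_t$. Since $\rho'\succcurlyeq\chi\chi^\dagger$, it
is tame with $b=\max_j\|\eta_j\|$. For the same reason, Lemma~\ref{lem:var} and
(\ref{diss}) give $\bA(\rho',m')\le R+9\delta$.

The integral term of $\rho'$ has trace at most $2\delta(R+9\delta)$. Also,
$\|\chi\chi^\dagger-\wt\Psi\wt\Psi^\dagger\|_1\le3\|\Delta\|_2$ and
$$m_j'-\wt m_j=\Delta(\chi\eta_j)^\dagger+(\wt\Psi\eta_j)\Delta^\dagger.$$
The remaining estimate follows from (\ref{diss}) and the Cauchy--Schwarz
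inequality.
\end{IEEEproof}

The damping serves only to produce a new path. The observers constructed below
are Hamiltonian.

\section{CONVEX FORMULATION OF THE COHERENT QUANTUM FILTERING PROBLEM}
\label{sec:main}

\begin{thm}\label{th:main}
Let the plant be of type (Q) or (F).

(a) Every admissible observer with $\beta<\infty$ generates a path with
$\bF\le\epsilon^2$ and $\bA\le\beta^2$.

(b) For every path $(\rho,m)$ and every $\alpha>0$, there is a closed
finite-level observer with
$$\epsilon^2\le\bF(\rho)+\alpha,\qquad\beta^2\le\bA(\rho,m)+\alpha,\qquad
\int w\|\Psi_t\Psi_t^\dagger-\rho_t\|_1\rd t\le\alpha.$$

(c) The infimum (\ref{cqf}) is unchanged if only closed finite-level observers
are allowed. It equals the attained minimum of a convex problem:
\begin{equation}\label{main}
\cZ_*=\min_{\text{paths }(\rho,m)}\ \frac1\tau\int_0^\infty\re^{-t/\tau}
\big(\cF_t(\rho_t)+\lambda\cA(\rho_t,m(t))\big)\rd t.
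\end{equation}
\end{thm}
\begin{IEEEproof}
Part (a) follows from Lemma~\ref{lem:var}. We prove (b) in five steps. Each step
increases the error and back-action by arbitrarily small amounts, and changes
the state arbitrarily little in $L^1(w\,\rd t)$.

\emph{Step 1: stopping.} Replace $\rho_t$ by $\rho_{\min(t,T)}$ and put $m=0$
after $T$. This does not increase $\bA$. We have
$\cF_t(\rho_u)\le C\|\Lambda_t\sqrt{\rho_u}\|_2^2$. The last assertion of
Lemma~\ref{lem:en} therefore shows that the change of $\bF$ tends to zero as
$T\to\infty$. We may assume that the path is stopped at $T$.

\emph{Step 2: passing to a tame path.} Put $\wt\rho:=P_N\rho P_N$ and
$\wt m:=P_NmP_N$. Compression does not increase $\cA$. As $N\to\infty$,
$$X_j\wt m_j=(X_j\Lambda^{-1})P_N(\Lambda m_j)P_N\to X_jm_j$$
in the trace norm, with an integrable bound from (\ref{m1}). Thus both
$\cD_t\wt m$ and $\dot{\wt\rho}=P_N(\cD_tm)P_N$ tend to $\cD_tm$ in $L^1[0,T]$.
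Consequently, (\ref{def}) holds with $\delta=\delta_N\to0$.
Lemma~\ref{lem:damp} gives tame paths which satisfy the hypotheses of
Lemma~\ref{lem:conv}(a). We may assume that the path is tame, with a fixed
function $b$.

\emph{Step 3: a time-varying observer.} Compress the tame path as in Step 2.
This preserves $\pm m_j\preccurlyeq b\rho$. Lemma~\ref{lem:lift} now gives forces
with $\|\eta_j\|\le b$, uniformly in $N$. Extend them by zero after $T$, and let
$\Psi$ solve (\ref{schr}) from $\psi_0\ox\phi$. By Lemma~\ref{lem:well}, on
$[0,T]$,
$$\|\Psi-\wt\Psi\|_2\le3\delta_N,\qquad
\|(\Psi-\wt\Psi)\eta_j\|_2\le3\delta_Nb.$$
Hence $\limsup_N\beta^2\le\bA(\rho,m)$, and the paths of these observers satisfy
the hypotheses of Lemma~\ref{lem:conv}(a). Fix one of them with large $N$.

\emph{Step 4: the estimate.} Enumerate a dense set of tuples $\zeta$ of
Hermitian matrices on $\cH_2$. At each time, use the best of the first $l$
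tuples. By (\ref{Finf}) and dominated convergence, $\epsilon^2$ decreases to
$\bF(\Psi\Psi^\dagger)$ as $l\to\infty$. We now have a square integrable $\eta$
of bounded support and a bounded measurable $\zeta$. They are almost everywhere
limits of continuous periodic functions, with the domination required in
Lemma~\ref{lem:conv}(b). We may therefore assume that $\eta$ and $\zeta$ are
continuous and have a common period $T'$.

\emph{Step 5: a finite clock.} Replace $\cH_2$ by
$L^2(\mathbb R/T'\mathbb Z)\ox\cH_2$. Take $H_2=-i\partial_x$, the initial vector
$f\ox\phi$, and the time-independent operators of multiplication by $\eta_j(x)$
and $\zeta_k(x)$. In the interaction picture, these become $\eta_j(x+t)$ and
$\zeta_k(x+t)$. Thus $\epsilon^2$, $\beta^2$ and the reduced state are averages,
with density $|f(x)|^2$, of the same quantities for the observer of Step 4 with
its coefficients shifted by $x$. These quantities are continuous in $x$ by
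Lemma~\ref{lem:conv}(b). Choose a trigonometric polynomial $f$ for which $|f|^2$
is a Fej\'er kernel of high degree.

Finally, compress the forces and estimates to trigonometric polynomials of
degree at most $M\ge\deg f$. The projection commutes with $H_2$, fixes the
initial vector, and tends strongly to the identity. The compressed observer is a
closed finite-level observer, and Lemma~\ref{lem:conv}(b) applies as
$M\to\infty$. This proves (b).

For (c), only attainment remains. Along a minimizing sequence, $\bA$ is bounded,
and so is $\cE_t$ on bounded intervals. The reduced state on $\cH_0$ is fixed.
Hence $\Tr((I-P_N)\rho_t^\nu)\to0$ as $N\to\infty$, uniformly in $\nu$, and the
states at each time are relatively compact in the trace norm. They are
equicontinuous by (\ref{cont}) and (\ref{m1}).

Pass to a subsequence for which $\rho^\nu\to\rho$ locally uniformly and
$g^\nu\to g'$ weakly in $L^2(w\,\rd t)$. Then $m:=\sqrt\rho\,g'$ is the weak
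limit of $m^\nu$, so it is self-adjoint, and
$\bA(\rho,m)\le\liminf\bA(\rho^\nu,m^\nu)$. Equation (\ref{cont}) passes to the
limit after compression by any $P_N$. Lower semicontinuity preserves the bounds
on $\cE_t$ and, with Fatou's lemma, gives $\bF(\rho)\le\liminf\bF(\rho^\nu)$.
Thus $(\rho,m)$ is a minimizing path.
\end{IEEEproof}

Parts (a) and (b) determine the whole trade-off between $\epsilon^2$ and
$\beta^2$, up to closure. They also give the transport action a physical
meaning. For a prescribed evolution $\rho$, the infimum of $\bA(\rho,m)$ over
$m$ is the least mean square force with which directly coupled systems can
reproduce that evolution to arbitrary accuracy.

\section{SEMIDEFINITE PROGRAMMING FOR FINITE-LEVEL PLANTS}\label{sec:sdp}

Let the plant be of type (F). Replacing $H_1$ by $\tau H_1$ and $X$ by
$\tau X/\sqrt\lambda$, we assume in this section that $\tau=\lambda=1$. In these
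units, put
$$\kappa:=2+\|H_1\|+\sum_j\|X_j\|^2+\sum_k\|Z_k\|^2.$$
For $0<h<1$ and a positive integer $L$, define
\begin{equation}\label{sdp}
\cZ_{h,L}:=\min\sum_{l=1}^Lh(1-h)^{l-1}\big(\cF_0(\sigma_l)+\cA(\sigma_l,\mu_l)\big)
\end{equation}
subject to
\begin{equation}\label{chain}
\sigma_0=\rho_0,\qquad\sigma_l\succcurlyeq0,\qquad
\frac{\sigma_l-\sigma_{l-1}}h=-i[H_1,\sigma_l]+\cD_0\mu_l.
\end{equation}
Each equation in (\ref{chain}) is an algebraic Lyapunov equation for $\sigma_l$.
It is the density matrix counterpart of the equation for discounted second
moments in \cite{VP}.

By Schur complements and (\ref{Finf}), $\cF_0(\sigma)+\cA(\sigma,\mu)$ is the
minimum of
$$\sum_k\Tr(\sigma Z_k^2-2Z_kz_k+s_k)+\sum_j\Tr\,q_j\quad\text{subject to}\quad
\begin{bmatrix}\sigma&z_k\\z_k&s_k\end{bmatrix}\succcurlyeq0,\quad
\begin{bmatrix}\sigma&\mu_j\\\mu_j&q_j\end{bmatrix}\succcurlyeq0$$
over Hermitian $z_k,s_k,q_j$. Hence (\ref{sdp}) is a semidefinite program with
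$L(n+n')$ matrix inequalities of order $2d^2$.

\begin{thm}\label{th:sdp}
For a plant of type (F), $\cZ_{h,L}\le\cZ_*$. There is an absolute constant $C$
such that, for every $0<\alpha<1$,
$$\cZ_*\le\cZ_{h,L}+\alpha\qquad\text{whenever}\qquad
h\le(\alpha/\kappa)^C,\quad Lh\ge1+\ln(2\kappa/\alpha).$$
Thus $\cZ_*$ is given to within $\alpha$ by a semidefinite program of size
polynomial in $d$, $n$, $n'$, $\kappa$ and $1/\alpha$.
\end{thm}
\begin{IEEEproof}
Take a path, return it to the Schr\"odinger picture, and average it against the
gamma densities $\gamma_l(t):=t^{l-1}\re^{-t/h}/(h^l(l-1)!)$. Integration by
parts shows that the averages satisfy (\ref{chain}). Since
$\sum_{l\ge1}h(1-h)^{l-1}\gamma_l(t)=\re^{-t}$, Jensen's inequality gives
$\cZ_{h,L}\le\cZ_*$. Note also that $\cZ_*\le\kappa$.

For the converse, put $T:=\ln(2\kappa/\alpha)$ and let $h\le\frac12$. Since
$\cZ_{h,L}$ is nondecreasing in $L$, we may assume $T+1\le Lh\le T+2$. Write
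$x\lesssim y$ if $x\le(\kappa/\alpha)^{C'}y$ for an absolute constant $C'$.

Take a minimizer of (\ref{sdp}). Let $\bar\sigma,\bar\mu$ equal
$\sigma_l,\mu_l$ on $((l-1)h,lh]$, and let $\hat\sigma$ interpolate the
$\sigma_l$ linearly. Then
$\dot{\hat\sigma}=-i[H_1,\bar\sigma]+\cD_0\bar\mu$. From
$1-h\ge\re^{-h-h^2}$, we obtain
\begin{equation}\label{step}
\int_0^{Lh}\re^{-t}\big(\cF_0(\bar\sigma)+\cA(\bar\sigma,\bar\mu)\big)\rd t
\le\re^{(T+2)h}\cZ_{h,L}.
\end{equation}
By (\ref{m1}), it follows that
$\int_0^{Lh}\|\dot{\hat\sigma}\|_1^2\rd t\lesssim1$.

Put $\ell:=h^{2/3}$. For $t\le T$, let $\wt\sigma_t,\wt\mu(t)$ be the averages
of $\bar\sigma,\bar\mu$ over $[t,t+\ell]$. Then
$$\dot{\wt\sigma}+i[H_1,\wt\sigma]-\cD_0\wt\mu
=\frac{(\bar\sigma-\hat\sigma)_{t+\ell}-(\bar\sigma-\hat\sigma)_t}\ell.$$
Since $\|\bar\sigma-\hat\sigma\|_1\le h\|\dot{\hat\sigma}\|_1$, the integrated
trace norm of this residual is $\lesssim h/\ell=h^{1/3}$. Also,
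$\|\wt\sigma_0-\rho_0\|_1\le\int_0^{\ell+h}\|\dot{\hat\sigma}\|_1\rd t
\lesssim h^{1/3}$. By convexity, the cost of $(\wt\sigma,\wt\mu)$ on $[0,T]$ is
at most $\re^\ell$ times the right-hand side of (\ref{step}).

In the interaction picture, this pair satisfies (\ref{def}) with $R\lesssim1$
and $\delta\lesssim h^{1/6}$; for large $C$, we have $\delta\le1$.
Lemma~\ref{lem:damp} turns it into a path and changes the state by
$\lesssim h^{1/12}$. By (\ref{hold}), $\cF_t$ changes by $\lesssim h^{1/24}$.
The cost after $T$ is at most $\kappa\re^{-T}=\alpha/2$. Therefore,
Theorem~\ref{th:main} gives $\cZ_*-\cZ_{h,L}-\alpha/2\lesssim h^{1/24}$, which
proves the assertion for sufficiently large $C$.
\end{IEEEproof}

\section{REDUCTION TO A SINGLE ALGEBRAIC CONSTRAINT}\label{sec:alg}

Suppose that $X(t)=O(t)X$ and $Z(t)=O'(t)Z$ for continuous real orthogonal
matrices $O(t)$, $O'(t)$. This holds if $H_1=0$. It also holds for a QHO with
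$Z=X$ and antisymmetric $\Theta K$. The least error without coupling is the
total initial variance $v:=\cF_0(\rho_0)$ of the $Z_k$.

A \emph{static pair} $(\sigma,\mu)$ consists of a density operator and
self-adjoint $\mu_j$, with $\|\Lambda\sqrt\sigma\|_2$ and $\cA(\sigma,\mu)$
finite, such that
\begin{equation}\label{stat}
\sigma-\rho_0=-i\tau\sum_j[X_j,\mu_j].
\end{equation}
For a back-action budget $r>0$, define the best error reductions over admissible
observers and over static pairs by
$$G(r):=\sup\{v-\epsilon^2:\beta^2<r\},\qquad
G_0(r):=\sup\{v-\cF_0(\sigma):\cA(\sigma,\mu)<r\}.$$

\begin{thm}\label{th:alg}
For a plant of type (Q) or (F) with the above orthogonality property,
$$\tfrac14G_0(r)\le G(r)\le G_0(r),\qquad r>0.$$
Furthermore, $\cZ_*<v$ if and only if
$\cF_0(\sigma)+\lambda\cA(\sigma,\mu)<v$ for some static pair.
\end{thm}
\begin{IEEEproof}
By Theorem~\ref{th:main}, observers may be replaced by paths. We have
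$\cF_t=\cF_0$, and the substitution $m\mapsto O^\rT m$ preserves $\cA$. We may
therefore assume $H_1=0$.

For a path, put $(\sigma,\mu):=\int w\,(\rho,m)\rd t$. Lemma~\ref{lem:en} gives
$\int w\cE_t\rd t<\infty$. Together with (\ref{m1}), this justifies integration
by parts, which yields (\ref{stat}). Jensen's inequality gives
$\cF_0(\sigma)\le\bF$ and $\cA(\sigma,\mu)\le\bA$. This proves $G\le G_0$ and
the ``only if'' assertion.

Conversely, take a static pair and a Lipschitz function $u$ with $u(0)=0$ and
$|u|\le1$. Then
$$\rho_t:=(1-u^2)\rho_0+u^2\sigma,\qquad m:=2\tau u\dot u\mu$$
is a path. Convexity of $\cF_0$ and the inequality
$\rho_t\succcurlyeq u^2\sigma$ imply
$$v-\bF\ge(v-\cF_0(\sigma))\int wu^2\rd t,\qquad
\bA\le4\tau^2\cA(\sigma,\mu)\int w\dot u^2\rd t.$$
For $u=\sin(t/2\tau)$, we have $\int wu^2\rd t=\frac14$ and
$4\tau^2\int w\dot u^2\rd t=\frac34$. Hence $G\ge G_0/4$. Next, let
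$u=\re^{(t-T)/2\tau}\sin(\pi t/T)$ on $[0,T]$ and $u=0$ afterwards. Then
\begin{equation}\label{hardy}
4\tau^2\int w\dot u^2\rd t=\big(1+(2\pi\tau/T)^2\big)\int wu^2\rd t.
\end{equation}
Taking $T$ large proves the ``if'' assertion.
\end{IEEEproof}

\section{AN ENTROPIC RELATION BETWEEN ERROR AND BACK-ACTION}\label{sec:ent}

Let $S(\rho):=-\Tr(\rho\ln\rho)$. Then $S(\rho_t)$ is the entropy of
entanglement between the observer and the plant with its reference.

\begin{thm}\label{th:ent}
Let the plant be of type (Q) or (F), with $Z=X$. Every admissible observer with
finite $\epsilon$ and $\beta$ satisfies
\begin{equation}\label{ent}
2\tau\epsilon\beta\ge\int wS(\rho_t)\rd t.
\end{equation}
If the plant is of type (Q) and $X$ consists of $n/2$ canonical
position-momentum pairs, then
\begin{equation}\label{unc}
2\tau\epsilon\beta\ge S(\varpi)+\frac n2\ln\frac n{\re\,\epsilon^2}.
\end{equation}
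If also $H_1=0$, then for no initial state can the factor $2$ on the left-hand
side of either inequality be decreased.
\end{thm}
\begin{IEEEproof}
Put $f_\delta(p):=\delta\ln\delta-(p+\delta)\ln(p+\delta)$. This function is
analytic near $[0,1]$, vanishes at $0$, and increases to $-p\ln p$ as
$\delta\downarrow0$. By (\ref{cont}), for almost all $t$,
$$\frac\rd{\rd t}\Tr f_\delta(\rho_t)
=-i\sum_{j,a,b}\big(f_\delta'(p_a)-f_\delta'(p_b)\big)X_j(t)_{ab}(m_j)_{ba}.$$
Only positive eigenvalues contribute, and
$$|f_\delta'(p_a)-f_\delta'(p_b)|\le\Big|\ln\frac{p_a}{p_b}\Big|
\le\frac{|p_a-p_b|}{\sqrt{p_ap_b}}.$$
The last expression is twice the geometric mean of the two weights in
(\ref{AF}). Hence the derivative is at most $2\sqrt{\cF_t\cA}$. Since $\rho_0$
is pure, letting $\delta\downarrow0$ gives
$S(\rho_t)\le2\int_0^t\sqrt{\cF_s\cA}\,\rd s$. Integration against $w$ and the
Cauchy--Schwarz inequality prove (\ref{ent}).

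For (\ref{unc}), we use the uncertainty relation with quantum memory
\cite{FL,Fur}. For a mode $Q$ with $[q,p]=i$ and another system $B$, with finite
entropies, it states that
$$h(q|B)+h(p|B)\ge\ln2\pi+S(Q|B).$$
Here, $h(\cdot|B)$ is the conditional differential entropy of the measurement
outcome, and $S(Q|B):=S(QB)-S(B)$. Let $B$ be the observer at time $t$. The
entropies are finite by the bound just proved and the finiteness of second
moments.

Put $\epsilon_k^2(t):=\|X_k(t)\Psi-\Psi\zeta_k\|_2^2$. Measuring $\zeta_k$ cannot
decrease conditional entropy, and Gaussian laws maximize entropy at given
variance. Thus $h(X_k(t)|B)\le\frac12\ln(2\pi\re\,\epsilon_k^2(t))$. The total
state is pure and the reference has entropy $S(\varpi)$. The conditional entropy
of the whole plant given $B$ is therefore $S(\varpi)-S(\rho_t)$. By strong
subadditivity, it is at most the sum over the modes, whence
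$$S(\varpi)-S(\rho_t)\le\frac12\sum_k\ln(\re\,\epsilon_k^2(t)).$$
By concavity of the logarithm, the right-hand side of (\ref{unc}) does not
exceed that of (\ref{ent}).

For sharpness, put $\rho^y:=\re^{-iy^\rT X}\rho_0\re^{iy^\rT X}$, so that
$\partial_{y_k}\rho^y=-i[X_k,\rho^y]$. Let $\xi$ be a standard normal vector and
$s(t):=\min(\omega t,\sqrt{\omega t})$. Then
$\rho_t:=\mathbb E\rho^{s\xi}$, $m_j:=\dot s\,\mathbb E(\xi_j\rho^{s\xi})$ is a
path. Convexity gives $\cA\le n\dot s^2$ and $\cF_0(\rho_t)\le\cF_0(\rho_0)$.
Gaussian integration by parts gives
$$|2\Im\Tr(\rho_tX_kB)|=\frac1s\big|\mathbb E(\xi_k\Tr(B\rho^{s\xi}))\big|
\le\frac1s\sqrt{\Tr(\rho_tB^2)}.$$
By (\ref{Fsup}), we also have $\cF_0(\rho_t)\le n/(4s^2)$. As
$\omega\to\infty$, Theorem~\ref{th:main} therefore provides observers with
$$\omega\tau\epsilon^2\le\tfrac n4\ln\omega+O(1),\qquad
\tau\beta^2/\omega\le\tfrac n4\ln\omega+O(1).$$
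For them, the left-hand side of (\ref{unc}) is at most
$\frac n2\ln\omega+O(1)$. The right-hand side is at least
$\frac n2\ln(\omega/\ln\omega)-O(1)$, so the ratio tends to one.
\end{IEEEproof}

Bounds on entangling rates in terms of the size of a product interaction go back
to \cite{CLVV}. In (\ref{ent}), the size of the plant factor is replaced by the
error with which the observer tracks it.

\section{THE CASE OF A TWO-LEVEL PLANT}\label{sec:two}

Let $d=2$, $H_1=0$, $n=n'=1$, $X=Z=\mathrm{diag}(1,-1)$ and $\Tr(\varpi X)=0$.
Along any path, the diagonal blocks of $\rho_t$ with respect to $X$ are constant
and have rank one. Hence $\rho_t$ is supported in a fixed plane, where it has
eigenvalues $p_{1,2}=\frac12(1\pm\cos\theta)$ with $0\le\theta\le\pi/2$. The
operator $X$ interchanges its eigenvectors. Since $|\dot p_1|\le2|m_{12}|$,
formula (\ref{AF}) gives
$$\cF_0=\cos^2\theta,\qquad
\cA\ge\frac{|m_{12}|^2}{p_1p_2}\ge\frac{\dot\theta^2}4.$$

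Let $\mathsf s_1,\mathsf s_2$ be the first two Pauli matrices. For any real
absolutely continuous $\theta$ with $\theta(0)=0$, these two values are achieved
by the time-varying observer
\begin{equation}\label{qobs}
\cH_2=\mathbb C^2,\quad\phi=(1,0)^\rT,\quad H_2=0,\quad
\eta=\tfrac12\dot\theta\,\mathsf s_2,\quad\zeta=\sin\theta\,\mathsf s_1.
\end{equation}
By Theorem~\ref{th:main},
$$\cZ_*=\min_{\theta(0)=0}J(\theta),\qquad
J(\theta):=\int w\Big(\cos^2\theta+\frac\lambda4\dot\theta^2\Big)\rd t,$$
and there is a minimizer $\theta_*$ with values in $[0,\pi/2]$. Young's
inequality gives $\int w\theta^2\rd t\le4\tau^2\int w\dot\theta^2\rd t$. Together
with small multiples of the functions in (\ref{hardy}), this shows that
$\cZ_*<1$ exactly when $\lambda<16\tau^2$.

Let $\cZ^{(N)}$ be the infimum of the cost over closed finite-level observers
with $\dim\cH_2\le N$. Recall that their initial states are pure.

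\begin{thm}\label{th:rate}
For this plant and $0<\lambda<16\tau^2$, there are constants $C_1,C_2>0$,
depending only on $\lambda/\tau^2$, such that
$$C_1\Big(\frac{\ln N}N\Big)^2\le\cZ^{(N)}-\cZ_*
\le C_2\Big(\frac{\ln N}N\Big)^2,\qquad N\ge2.$$
\end{thm}
\begin{IEEEproof}
Rescale time so that $\tau=1$. Constants below depend only on $\lambda$. The
minimizer is not identically zero and satisfies
$\ddot\theta_*=\dot\theta_*-\frac2\lambda\sin2\theta_*$. Finiteness of $J$ gives
$$\dot\theta_*(t)=\frac2\lambda\int_t^\infty\re^{t-s}\sin2\theta_*(s)\rd s.$$
This is positive, because a nonconstant solution cannot reach an equilibrium in
finite time. Each derivative of $\theta_*$ is bounded.

\emph{Lower bound.} Take a closed observer of dimension at most $N$ with cost at
most $\cZ_*+\Gamma$, where $0<\Gamma<1$. Conditionally on $X=\pm1$, its
Schr\"odinger vectors are $\phi_\pm(t):=\re^{-it(H_2\pm\eta)}\phi$, and
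$|\langle\phi_+,\phi_-\rangle|=\cos\theta$. By (\ref{zopt}), the best estimate
$\zeta_t$ at time $t$ has eigenvalues $\pm\sin\theta$ on the span of
$\phi_\pm(t)$. By orthogonal projection, the actual error at that time is
$\cos^2\theta+D(t)$, where
$D:=\frac12\sum_\pm\|(\zeta-\zeta_t)\phi_\pm\|^2$.

In the variable $y=\theta^2$, the term $\dot\theta^2=\dot y^2/(4y)$ is convex,
and $\cos^2\sqrt y$ is strongly convex on $[0,\pi^2/4]$. Minimality of
$\theta_*$ therefore implies
\begin{equation}\label{exc}
\int w\big((\theta^2-\theta_*^2)^2+D\big)\rd t\le C\Gamma.
\end{equation}
Put $\hat\zeta:=\min(|\zeta|,1)$ and
$r(t):=\|(\hat\zeta-\sin\theta_*(t))\phi_+(t)\|\le1$. We claim that
$$r\le C(|\theta-\theta_*|+\sqrt D),\qquad t\ge1.$$
This is clear if $\theta<\theta_*(1)/2$. Otherwise, the unit eigenvectors
$u_\pm$ of $\zeta_t$ are combinations of $\phi_\pm$ with bounded coefficients.
The claim then follows from
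$\|(\hat\zeta-\sin\theta)u_\pm\|\le\|(\zeta\mp\sin\theta)u_\pm\|\le C\sqrt D$.
By (\ref{exc}), $\int_1^\infty wr^2\rd t\le C\Gamma$.

Since the Hamiltonian is constant, $k(s):=\langle\phi_+(t),\phi_+(t+s)\rangle$
does not depend on $t$. Self-adjointness of $\hat\zeta$ gives
$$\big(\sin\theta_*(t+s)-\sin\theta_*(t)\big)|k(s)|\le r(t)+r(t+s),\qquad s\ge0.$$
Squaring and integrating over $1\le t\le2$, we obtain
$\min(s,1)^2|k(s)|^2\le C\Gamma\re^s$. With $U:=\frac12\ln(1/\Gamma)$ and
$|k|\le1$, this yields $\int_0^U|k|^2\rd s\le C\sqrt\Gamma$.

On the other hand, $k(s)=\sum_{l=1}^Na_l\re^{-i\omega_ls}$ for a probability
vector $(a_l)$. The triangular window has a nonnegative Fourier transform, so
$$\int_{-U}^U\Big(1-\frac{|s|}U\Big)|k(s)|^2\rd s\ge U\sum_la_l^2\ge\frac UN.$$
Thus $\ln(1/\Gamma)\le CN\sqrt\Gamma$. Either $\Gamma>1/N$, or
$\sqrt\Gamma\ge\ln N/(CN)$. Both cases give the lower bound.

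\emph{Upper bound.} Let $\vartheta$ be a $T$-periodic function which equals
$\theta_*$ on $[0,T-1]$ and has three derivatives bounded uniformly in $T$. Apply
Step 5 of the proof of Theorem~\ref{th:main} to (\ref{qobs}) with
$\theta=\vartheta$. For the shift $x$, the angle is
$\vartheta(x+t)-\vartheta(x)$ and the estimate is
$\sin\vartheta(x+t)\,\mathsf s_1$. The cost thus has a uniformly bounded second
derivative in $x$, and it equals $\cZ_*+O(\re^{-T})$ at $x=0$.

Let $f$ be the Fej\'er kernel of degree $M$, normalized in $L^2$. Then $|f|^2$ is
the Jackson kernel, which is even and has second moment $O((T/M)^2)$ on
$[-T/2,T/2]$. Before compression, the cost is therefore
$\cZ_*+O(\re^{-T}+(T/M)^2)$.

As functions of $x$, each of $\Psi$, $\Psi\eta$, $\Psi\zeta$ is $f$ times a
function with a uniformly bounded second derivative. By Jackson's theorem
\cite{DL}, such a function is uniformly within $O((T/M)^2)$ of a trigonometric
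polynomial of degree $M$. The three vectors are therefore within $O((T/M)^2)$ of
polynomials of degree $2M$. By Duhamel's formula, compression to degree $2M$
changes them by $O((1+t)(T/M)^2)$, and hence changes the cost by $O((T/M)^2)$.
The compressed observer has dimension $2(4M+1)$. Taking $T=2\ln M$ proves the
bound for large $N$, and enlarging $C_2$ covers the remaining $N$.
\end{IEEEproof}

In particular, no closed finite-level observer attains $\cZ_*$ in this example.
The power $N^{-2}$ is familiar from optimal quantum clocks \cite{BDM}. The
logarithm comes from discounting: an observer with excess cost $\Gamma$ has to
avoid recurrence for a time of order $\tau\ln(1/\Gamma)$.

\section{CONCLUSION}\label{sec:conc}

For plants of types (Q) and (F), the discounted CQF problem with penalized
back-action becomes a convex transport problem once the observer is
unrestricted. This problem has a minimizer, and closed finite-level observers
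approach its value. Under the respective assumptions of
Theorems~\ref{th:sdp}--\ref{th:rate}, the formulation yields a semidefinite
program, an exact criterion for useful coupling, a sharp entropic inequality,
and the convergence rate in the observer dimension. The finite semidefinite
program has been obtained only for finite-level plants, and the rate only for
the two-level example. The observer dimension needed for a general plant is not
determined here.

\end{document}
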